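# The Limits of Learning to Coordinate in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents who repeatedly play a quadratic beauty contest on a strongly connected network eventually act alike. We determine how far this extends to other payoffs. Actions lie in a compact interval and the network is fixed. Payoffs are smooth and strictly concave in own action, and are the sum of an estimation term and a symmetric, strictly concave, strictly supermodular coordination term that rewards matching. We show that a coordination term admits an equilibrium with consensus for every estimation term and information structure if and only if its cross derivative satisfies a detailed balance condition. When the condition fails, we construct a nearly linear estimation term and signals under which the equilibrium is unique and everyone learns the state. Yet with probability close to one, agents choose opposite extremes at a positive fraction of dates. With three or more agents and a smooth, strongly convex loss in the deviation from the others' average, only the quadratic and LINEX losses satisfy the condition. For every other such loss, a large population can remain split at every date, unless the estimation term is also required to be concave enough.

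**Keywords:** Consensus, supermodular games, social networks, contagion.
**JEL Classification:** C73, D83, D85.

## 1 Introduction

Price setters, depositors and protesters all gain from acting as others do, and all watch what others have done. It is natural to expect that the wish to conform, together with repeated observation, must eventually remove any difference in their behavior.

Molavi, Eksin, Ribeiro, and Jadbabaie (2013) prove this for myopic Bayesian agents who play the quadratic beauty contest of Morris and Shin (2002) on a network. They conclude by suggesting that the quadratic form is inessential, and that suitable conditions of symmetry, concavity and supermodularity should serve as well. This paper examines that suggestion.

We keep their division of the payoff into an estimation term, which depends on the agent's action and the unknown state, and a coordination term, which depends on everyone's actions. Both terms are smooth, actions lie in $[0,1]$, and the network is fixed and strongly connected. The coordination term is symmetric, strictly supermodular and strictly concave in own action, and it is maximized by matching the others when they agree. The estimation term is arbitrary, provided the total payoff remains strictly concave in own action.

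Such games can have many equilibria, and a badly selected one would be a weak counterexample. We therefore ask whether *any* equilibrium reaches consensus. The answer depends on a detailed balance condition on the cross derivative of the coordination term, which we call reversibility.

First, if the coordination term is reversible, then for every estimation term and information structure some equilibrium reaches consensus almost surely.

Second, every other coordination term has a counterexample. Its estimation term is arbitrarily close to linear and its equilibrium is unique. Every agent learns the state. Nevertheless, in a state whose probability is close to one, actions never converge, and agents choose opposite ends of the interval at a positive fraction of dates. Signals are correlated across agents. With three or more agents who all observe one another, they can be i.i.d. over time given the state.

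Third, we consider beauty contests in which $n\ge3$ agents suffer a smooth, strongly convex loss from deviating from the others' average. Only the quadratic loss and the asymmetric LINEX loss are reversible. For any other loss, including $z^2+\delta z^4$ with arbitrarily small $\delta>0$, there are examples in which a fixed fraction of a large population dissents at *every* date. These examples are on the boundary of what is possible: in a beauty contest, a strongly concave estimation term always produces consensus.

**Related Literature** Without payoff externalities, agreement results hold for general utility functions; see Gale and Kariv (2003), Rosenberg, Solan, and Vieille (2009), and Mueller-Frank (2013). The closest work with payoff externalities is Molavi et al. (2013), from which we take the idea of summing imitation inequalities around a cycle. Its journal version (Molavi et al., 2016) states a consensus theorem for symmetric, strictly supermodular games under a concept called Markov Bayesian equilibrium. We use the equilibrium notion of the 2013 version and make no claim about the formal definition of the later one. Our examples are symmetric and strictly supermodular and have only one myopic equilibrium. Hence any refinement of myopic play that implies consensus has no solution in them.

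Our positive result obtains equilibria by maximizing a common objective, as in Radner (1962) and Ui (2001). The objective is a smooth version of the local potential of Frankel, Morris, and Pauzner (2003) and Morris and Ui (2005).

Our negative results use contagion in the manner of Rubinstein (1989) and Carlsson and van Damme (1993). It is known that different actions can be contagious in the same game. Frankel, Morris, and Pauzner (2003) give a four-action example in which selection depends on the noise, and Oyama and Takahashi (2015) find two contagious conventions in the bilingual game. See also Basteck, Daniëls, and Heinemann (2013). Oyama and Takahashi (2020) show that a monotone potential is necessary for robustness in generic binary-action supermodular games. Our main technical step shows that *every* non-reversible coordination term allows contagion in both directions after an arbitrarily small perturbation that preserves concavity. We then sustain both contagions forever in one learning process.

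Finally, Cripps, Ely, Mailath, and Samuelson (2008) show that with infinite signal spaces, agents can each learn a state without commonly learning it. Their agents do not observe one another's actions.

**Organization of the Paper** Section 2 sets out the model. Sections 3 and 4 give the two halves of the characterization, and Section 5 applies it to beauty contests. Section 6 concludes. The Appendix contains the proofs.

## 2 Model

### 2.1 Agents and Payoffs

There are $n\ge2$ agents with a common prior on a state $\theta$ in a compact set $\Theta\subset\mathbb R$. At each date $t=1,2,\dots$, agent $i$ chooses $a_{it}\in[0,1]$. Her stage payoff is
$$u_i(a,\theta)=f(a_i,\theta)+c(a_i,a_{-i}).$$
Write $G=\partial_1c$ and $K=\partial_1\partial_2c$. In the expression $K(x,y,w)$, $x$ is the agent's own action, $y$ is that of another agent, and $w\in[0,1]^{n-2}$ lists the rest.

**Assumption 1.** The coordination term $c:[0,1]^n\to\mathbb R$ is $C^2$ and symmetric in its last $n-1$ arguments. Moreover, $K>0$, $\partial_1^2c<0$, and $G(x,\dots,x)=0$ for all $x$.

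This assumption is maintained throughout. An estimation term $f$ is *admissible* if $f$, $f_x$ and $f_{xx}$ are continuous on $[0,1]\times\Theta$ and $f_{xx}+\partial_1^2c<0$ everywhere. The marginal payoff
$$U(x,a_{-i},\theta)=f_x(x,\theta)+G(x,a_{-i})$$
is then strictly decreasing in $x$ and strictly increasing in each other action. When $\Theta\subset[0,1]$ and $0<\lambda<1$, the payoff of Molavi et al. (2013) is the case $f=-(1-\lambda)(a_i-\theta)^2$ and $c=-\lambda(a_i-\bar a_{-i})^2$, where $\bar a_{-i}$ is the average action of the others.

### 2.2 Social Network and Signals

The network is a fixed, strongly connected directed graph. Before acting at date $t$, each agent receives a private signal in a Polish space and sees her neighbors' actions from date $t-1$. She remembers all her observations and actions. Let $\mathcal H_{it}$ be the $\sigma$-algebra describing what she knows when she acts.

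The law of the signal profile may depend on the state and on past signals and actions. Signals are *exogenous* if it does not depend on actions. They are *conditionally i.i.d.* if the signal profiles are i.i.d. across dates given $\theta$. This permits correlation across agents within a date.

### 2.3 Equilibrium

A profile of measurable pure strategies is an *equilibrium* if, for all $i$ and $t$, the action $a_{it}$ almost surely maximizes
$$x\mapsto\mathbb E[u_i(x,a_{-it},\theta)\mid\mathcal H_{it}].$$
By strict concavity, no agent would randomize if she could. With exogenous signals, the equilibrium is *unique* if one exists and any two generate the same actions almost surely. An equilibrium *reaches consensus* if $\mathbb E(a_{it}-a_{jt})^2\to0$ for all $i,j$.

## 3 Reaching Consensus

**Definition 1.** The coordination term $c$ is *reversible* if there is a continuous $m:[0,1]\to(0,\infty)$ such that
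$$m(x)K(x,y,w)=m(y)K(y,x,w)\qquad\text{for all }x,y,w. \tag{1}$$

Thus any two agents affect each other's marginal payoffs equally, once each marginal payoff is weighted by a function of its owner's action. The name comes from the detailed balance equations for Markov chains.

**Theorem 1.** *Suppose that $c$ is reversible. For every admissible $f$, prior, signal process and strongly connected network, there is an equilibrium such that*
$$\sum_{t=1}^\infty\mathbb E(a_{it}-a_{jt})^2<\infty\qquad\text{for all }i,j.$$
*This equilibrium reaches consensus, and $a_{it}-a_{jt}\to0$ almost surely.*

The conclusion cannot hold for every equilibrium. For example, take a quadratic $c$ and $f=\varepsilon(x-\frac12)^2$ with $\varepsilon>0$ small. Agents will follow payoff-irrelevant recommendations to play 0 or 1, as long as each is confident that the others received the same recommendation.

Reversibility is exceptional. Equation (1) forces $m(x)$ to be proportional to $K(0,x,\mathbf 0)/K(x,0,\mathbf 0)$, so the reversible terms form a closed set in the $C^2$ topology. This set has empty interior. To destroy (1), add a small multiple of $\sum_{j\ne i}\phi(a_i,a_j)$, where $\phi$ is smooth, is supported near $(\frac13,\frac23)$, and has a nonzero cross derivative at that point.

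## 4 Persistent Miscoordination

Our main result is a strong converse to Theorem 1.

**Theorem 2.** *Suppose that $c$ is not reversible, and let $\varepsilon>0$. There exist $\beta\in(0,1)$, an admissible estimation term $f(x,\theta)=\theta x+h(x)$ with $\|h\|_{C^2}\le\varepsilon$, a three-point prior with $\mathbb P(\theta=0)\ge1-\varepsilon$, and exogenous signals such that the following hold on every network.*

*(a) The equilibrium is unique.*

*(b) Every agent's posterior probability of the true state tends to one almost surely.*

*(c) Given $\theta=0$, the action profiles are i.i.d. Each of $(0,\dots,0)$ and $(1,\dots,1)$ has probability $(1-\beta)/2$. Each of $(1,0,\dots,0)$ and $(0,1,\dots,1)$ has probability $\beta/2$.*

*If $n\ge3$ and the network is complete, the signals can be taken conditionally i.i.d.*

**Corollary 1.** *Fix a strongly connected network. A coordination term admits an equilibrium that reaches consensus for every admissible estimation term, prior and signal process if and only if it is reversible.*

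The construction has a static part and a dynamic part. For the static part, call $\psi:\mathbb R\to[0,1]$ a *front* if it is continuous, equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and is strictly increasing in between. Imagine that agent $i$ observes a common variable plus noise $\xi_i$, and that all agents apply $\psi$ to what they observe. An agent who observes $s$ then faces the actions
$$\psi_{-i}(s,\xi)=\big(\psi(s+\xi_j-\xi_i)\big)_{j\ne i}.$$

**Lemma 1.** *Suppose that $c$ is not reversible, and let $\varepsilon>0$. There exist a front $\psi$, a polynomial $h$ with $\|h\|_{C^2}\le\varepsilon$, and finitely supported exchangeable laws $\rho^0,\rho^1$ on $\mathbb R^n$ such that, for all $i$ and $s\in[0,1]$,*
$$\int G\big(\psi(s),\psi_{-i}(s,\xi)\big)\,d\rho^0<-h'(\psi(s))<\int G\big(\psi(s),\psi_{-i}(s,\xi)\big)\,d\rho^1. \tag{2}$$

So in the game with payoff $h+c$, noise $\rho^1$ gives every agent on the front a positive marginal payoff, and noise $\rho^0$ gives every such agent a negative one. Because the inequalities are strict, both contagions survive occasional meetings between agents who belong to different ones.

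To describe such meetings, give each agent a label $e_i\in\{0,1\}$. Below, $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

**Definition 2.** A finitely supported law $Q$ of $(e,\xi)\in\{0,1\}^n\times\mathbb R^n$ is *contagious for $h$* if there is a front $\psi$ such that, for all $i$ and $s\in[0,1]$,
$$\mathbb E_Q\Big[\mathbf 1_{\{e_i=1\}}\Big(h'(\psi(s))+G\big(\psi(s),\,e_{-i}\wedge\psi_{-i}(s,\xi)\big)\Big)\Big]>0, \tag{3}$$
$$\mathbb E_Q\Big[\mathbf 1_{\{e_i=0\}}\Big(h'(\psi(s))+G\big(\psi(s),\,e_{-i}\vee\psi_{-i}(s,\xi)\big)\Big)\Big]<0. \tag{4}$$

The dynamic part shows that any remaining doubt about the state can restart both contagions at every date.

**Proposition 1.** *Suppose that $f(x,\theta)=\theta x+h(x)$ is admissible and that $Q$ is contagious for $h$. For all sufficiently small $\eta>0$, there are a three-point prior with $\mathbb P(\theta=0)=1-\eta$ and exogenous signals with the following properties on every network. The equilibrium is unique and every agent learns the state almost surely. Given $\theta=0$, the action profiles are i.i.d. with the law of $e$ under $Q$.*

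*Suppose also that $n\ge3$, that the network is complete, and that under $Q$ neither agent 2 nor agent 3 is ever the only holder of her label. Then the signals can be taken conditionally i.i.d.*

## 5 Beauty Contests

A *loss* is a function $g\in C^3[-1,1]$ with $g(0)=g'(0)=0$ and $g''>0$. It defines the coordination term
$$c(a_i,a_{-i})=-g(a_i-\bar a_{-i}), \tag{5}$$
which satisfies Assumption 1. A loss is *LINEX* (Varian, 1975) if $g(z)=A(e^{vz}-1-vz)$ with $A>0$ and $v\ne0$.

**Proposition 2.** *For $n\ge3$, the coordination term (5) is reversible if and only if $g$ is quadratic or LINEX.*

Hence, for $n\geq 3$, the quadratic is the only even loss that guarantees consensus in the sense of Corollary 1. Equality of long-run payoffs, the other conclusion of the consensus theorem of Molavi et al. (2013), fails as well. In the equilibrium of Theorem 2, given $\theta=0$, agent 1's expected payoff falls short of every other agent's at each date by
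$$\frac\beta2\Big[g(1)+g(-1)-g\big(\tfrac1{n-1}\big)-g\big(-\tfrac1{n-1}\big)\Big]>0.$$

In large populations, disagreement need not be intermittent.

**Theorem 3.** *Let $g$ be a loss that is neither quadratic nor LINEX, and let $\varepsilon>0$. There exist $\beta\in(0,\frac14)$ and $h$ with $\|h\|_{C^2}\le\varepsilon$ such that the following holds for all sufficiently large $n$, with coordination term (5) and the complete network.*

*The term $f=\theta x+h(x)$ is admissible. There are a three-point prior with $\mathbb P(\theta=0)\ge1-\varepsilon$ and conditionally i.i.d. signals under which the equilibrium is unique and every agent learns the state. Given $\theta=0$, almost surely at every date exactly $\lceil\beta n\rceil$ agents choose one endpoint of $[0,1]$ and all the others choose the other.*

These examples have $|f_{xx}|\le\varepsilon$. No such example has a negative upper bound on $f_{xx}$.

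**Proposition 3.** *Suppose that $c$ is given by (5) for some loss $g$, and that $f$ is admissible with $f_{xx}\le-\mu<0$. Then in every equilibrium the agents' actions converge almost surely to a common limit.*

## 6 Conclusions

Symmetry and supermodularity make imitation profitable when agents settle on different actions. They do not make agents settle, even when payoffs are strictly concave in own action and the equilibrium is unique. Under Assumption 1, reversibility is exactly the property of the coordination term that secures an equilibrium with consensus for all admissible estimation terms. Among beauty contests with three or more agents, it singles out the quadratic and LINEX losses.

Our examples use signals that are correlated across agents and have unbounded likelihood ratios. We do not know whether similar examples exist when signals are also independent across agents given the state.

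## Appendix: Proofs

### Proof of Theorem 1

We begin with an imitation inequality that does not require reversibility.

**Lemma 2.** *Let $m$ be continuous and positive, and put $\kappa=(\min m)(\min K)$. For distinct agents $i_1,\dots,i_L$, with $i_{L+1}=i_1$, and for all $a$ and $\theta$,*
$$\sum_{l=1}^L\int_{a_{i_l}}^{a_{i_{l+1}}}m(x)U(x,a_{-i_l},\theta)\,dx\ \ge\ \frac\kappa2\sum_{l=1}^L(a_{i_{l+1}}-a_{i_l})^2.$$

*Proof.* Let $R_i(x)=m(x)U(x,a_{-i},\theta)+\kappa a_i$. If $a_i<a_j$, then up to order $a_{-i}$ is obtained from $a_{-j}$ by raising one entry from $a_i$ to $a_j$. Hence $R_i\ge R_j$.

The closed sequence $a_{i_1},\dots,a_{i_{L+1}}$ crosses almost every level $x$ equally often upward and downward. Upward crossings start below $x$ and downward crossings start above it. Pairing them gives
$$\sum_l\int_{a_{i_l}}^{a_{i_{l+1}}}R_{i_l}(x)\,dx\ge0.$$
The lemma follows because $-\sum_la_{i_l}(a_{i_{l+1}}-a_{i_l})=\frac12\sum_l(a_{i_{l+1}}-a_{i_l})^2$. □

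**Step one: a potential.** With $m$ as in (1), define
$$\Phi(a,\theta)=\sum_{i=1}^n\int_0^{a_i}m(x)\,U\big(x,(a_1,\dots,a_{i-1},0,\dots,0),\theta\big)\,dx.$$
For $i>j$, let $w$ consist of the $a_l$ with $l<i$ and $l\ne j$, followed by $n-i$ zeros. By (1), the derivative of the $i$th summand with respect to $a_j$ is
$$\int_0^{a_i}m(x)K(x,a_j,w)\,dx=m(a_j)\big[G(a_j,a_i,w)-G(a_j,0,w)\big].$$
These terms telescope. Adding the derivative of the $j$th summand gives
$$\partial_j\Phi(a,\theta)=m(a_j)U(a_j,a_{-j},\theta). \tag{6}$$
In particular, $\Phi$ is supermodular in $a$. It is also bounded and continuous.

**Step two: an equilibrium.** Suppose that strategies have been chosen for dates before $t$. They determine the joint law of the state and the date-$t$ private histories. Let $\mathcal A_t$ be the set of profiles $b$ in which each $b_i$ is $[0,1]$-valued and $\mathcal H_{it}$-measurable. Put
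$$V_t=\sup_{b\in\mathcal A_t}\mathbb E\,\Phi(b,\theta),\qquad d(b)=V_t-\mathbb E\,\Phi(b,\theta).$$
Supermodularity and $d(b\wedge b')\ge0$ imply $d(b\vee b')\le d(b)+d(b')$. Choose $b^l$ with $d(b^l)\le2^{-l}$. Bounded convergence gives $d(\sup_{l\ge L}b^l)\le2^{1-L}$, and then $d(\limsup_lb^l)=0$. Let the agents play $a_t=\limsup_lb^l$.

Take a regular conditional law of $(a_{-it},\theta)$ given $\mathcal H_{it}$. Agent $i$'s expected marginal payoff is continuous and strictly decreasing in her action, so her best reply is unique and measurable. By (6), this reply is also the unique maximizer of the conditional expectation of $\Phi(\cdot,a_{-it},\theta)$. It must equal $a_{it}$ almost surely, since otherwise substituting it would raise $\mathbb E\Phi$ above $V_t$. Induction on $t$ yields an equilibrium.

**Step three: consensus.** Suppose that $i$ observes $j$. The profile obtained from $a_t$ by replacing $a_{it}$ with $a_{jt}$ belongs to $\mathcal A_{t+1}$. By (6),
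$$\mathbb E\int_{a_{it}}^{a_{jt}}m(x)U(x,a_{-it},\theta)\,dx\le V_{t+1}-V_t.$$
Sum this around a simple cycle of the network that contains the link, and let $L$ be the length of the cycle. Lemma 2 gives
$$\tfrac\kappa2\,\mathbb E(a_{it}-a_{jt})^2\le L(V_{t+1}-V_t).$$
Since $V_t$ is bounded, the left side is summable over $t$. The triangle inequality along paths extends this to all pairs of agents. □

### Proof of Lemma 1

For a front $\psi$ and $\xi\in\mathbb R^n$, define $F_\xi\in C[0,1]$ by
$$F_\xi(s)=\frac1n\sum_{i=1}^nG\big(\psi(s),\psi_{-i}(s,\xi)\big).$$
Assumption 1 implies that $F_0=0$ and that permuting the coordinates of $\xi$ leaves $F_\xi$ unchanged.

**Step one: duality.** Suppose that for some front, a finite combination $\sum_lv_lF_{\xi^l}$ is strictly positive on $[0,1]$. Normalize it so that $\sum_l|v_l|\le1$. Let $\rho^1$ put mass $v_l$ on $\xi^l$ when $v_l>0$, and let $\rho^0$ put mass $-v_l$ on $\xi^l$ when $v_l<0$. Put the remaining mass of each law at 0, and average each law over coordinate permutations.

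For every $i$, the outer expressions in (2) are now $\int F_\xi(s)\,d\rho^0$ and $\int F_\xi(s)\,d\rho^1$, and the first is strictly smaller. Since $\psi$ is a homeomorphism of $[0,1]$, the Weierstrass theorem provides a polynomial $h$ satisfying (2). For $\varepsilon'\in(0,1)$, replacing $h$ with $\varepsilon'h$ and each $\rho^b$ with $(1-\varepsilon')\delta_0+\varepsilon'\rho^b$ multiplies all three expressions by $\varepsilon'$. So $h$ can be made as small as required.

Suppose instead that no front has such a combination. For each front, the span of the $F_\xi$ is then disjoint from the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, each front has a probability measure on $[0,1]$ under which every $F_\xi$ integrates to zero. We show that this makes $c$ reversible.

**Step two: passage to a staircase.** Fix a grid $0=x_0<\dots<x_k=1$, with $k\ge3$, such that
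$$(x_k-x_{k-1})\max K<(x_1-x_0)\min K. \tag{7}$$
Such grids exist with arbitrarily small mesh. For $1\le r\le k$, let
$$I_r=[x_{r-1},x_r],\qquad \tau_r=\frac{4^r-4}{4^k-4},\qquad T=\{\tau_1,\dots,\tau_k\}.$$
Then $\tau_1=0$, $\tau_k=1$ and $\bar\tau:=\tau_{k-1}\in(0,\frac14)$. The differences $\tau_r-\tau_q$ with $r\ne q$ are all distinct. Define $\psi^*(s)=x_r$, where $r$ is the number of points of $T$ in $(-\infty,s]$.

Choose fronts $\psi^l$ that converge to $\psi^*$ at every point outside $T$. By monotonicity, the convergence is locally uniform there. Push the annihilating measure of $\psi^l$ forward under $s\mapsto(s,\psi^l(s))$. Let $\pi$ be a weak subsequential limit of these measures on $[0,1]^2$, and let $\bar\pi$ be its first marginal. Monotonicity also shows that $x\in I_r$ whenever $(\tau_r,x)$ is in the support of $\pi$.

Call $\xi$ *regular* if $\bar\pi(\{\tau_r+\xi_i-\xi_j\})=0$ for all $r$ and $i\ne j$. For regular $\xi$, the bounded functions $G(x,\psi^l_{-i}(s,\xi))$ converge locally uniformly outside a closed $\pi$-null set, and their limit is continuous there. We may therefore pass to the limit:
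$$\sum_{i=1}^n\int G\big(x,\psi^*_{-i}(s,\xi)\big)\,\pi(ds,dx)=0. \tag{8}$$

**Step three: $\bar\pi$ is concentrated on $T$.** Take $\xi_1=0$ and $\xi_2=d\in[-2,2]$. Since $\bar\pi$ has countably many atoms, we can fix $\xi_3,\dots,\xi_n<-4$ so that $\xi$ is regular for all but countably many $d$. The terms of (8) with $i\ge3$ do not depend on $d$. Hence
$$\int\Big[G\big(x,\psi^*(s+d),\mathbf 0\big)+G\big(x,\psi^*(s-d),\mathbf 0\big)\Big]\,d\pi \tag{9}$$
has the same value for all these $d$. Define
$$\Delta_r(x)=G(x,x_r,\mathbf 0)-G(x,x_{r-1},\mathbf 0)>0,$$
$$\pi_r(E)=\int\mathbf 1_E(s)\Delta_r(x)\,d\pi,\qquad \nu(D)=\sum_r\pi_r(\tau_r-D).$$
Each $\pi_r$ has the same null sets as $\bar\pi$, and $\nu$ is carried by $[-1,1]$.

Up to a constant, (9) equals $\nu((-\infty,d])+\nu((-\infty,-d])$. Taking $d>1$ shows that the common value of this sum is the total mass of $\nu$. So $\nu$ is symmetric about zero. For Borel $D\subset(\bar\tau,\infty)$, the identity $\nu(D)=\nu(-D)$ reads
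$$\pi_k(1-D)=\sum_{r=1}^k\pi_r(\tau_r+D). \tag{10}$$
We apply it three times.

1. For $D=(\bar\tau,1-\bar\tau)$, it gives $\pi_k(D)\ge\pi_1(D)$. By (7), $\Delta_k<\Delta_1$ everywhere, so $\bar\pi(D)=0$.
2. For $D=[1-2\bar\tau,1-\bar\tau)$, the set $1-D=(\bar\tau,2\bar\tau]$ is null by item 1. The term $r=k-1$ then shows that $[1-\bar\tau,1)$ is null. Thus $(\bar\tau,\infty)\setminus\{1\}$ is null.
3. Let $E=[0,\bar\tau]\setminus T$ and $D=1-E$. Each set $\tau_r+D$ lies in $(\bar\tau,\infty)\setminus\{1\}$. Hence $E$ is null.

It follows that $\pi=\sum_r\delta_{\tau_r}\otimes\mu_r$, where $\mu_r$ is a nonnegative measure on $I_r$.

**Step four: detailed balance.** Think of agent $i$ as climbing from $x_{r-1}$ to $x_r$ at time $\tau_r-\xi_i$. If these $nk$ times are distinct, then $\xi$ is regular. Each climb contributes to (8) the $\mu_r$-integral of $G$, evaluated at the other agents' levels at the time of that climb.

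Fix $r\ne q$ and $w=(w_3,\dots,w_n)\in\{x_0,\dots,x_k\}^{n-2}$. Set $\xi_1=\tau_r$ and $\xi_2=\tau_q$. Agents 1 and 2 both climb at time zero. Because the differences of $T$ are distinct, they never climb together at any other time. For $j\ge3$, choose $\xi_j$ with $\psi^*(\xi_j)=w_j$, avoiding the finitely many values that would create another tie.

A small change in $\xi_2$ breaks the single tie in either direction and leaves the contributions of all other climbs unchanged. Subtracting the two resulting instances of (8) gives
$$\int_{I_r}\int_{I_q}K(x,y,w)\,dy\,\mu_r(dx)=\int_{I_q}\int_{I_r}K(y,x,w)\,dx\,\mu_q(dy). \tag{11}$$
Some $\mu_r$ is nonzero, so by (11) all are.

Put $m_r=\mu_r(I_r)/|I_r|$. Let $\omega$ be the modulus of continuity of $\log K$, in the maximum norm, evaluated at the mesh of the grid. Equation (11) implies
$$\left|\log\frac{m_rK(x,y,w)}{m_qK(y,x,w)}\right|\le2\omega\qquad\text{for }x\in I_r,\ y\in I_q,\ w\in[0,1]^{n-2}.$$
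This also holds trivially when $r=q$. Apply it at $(x,y,w)$, $(0,x,\mathbf 0)$ and $(0,y,\mathbf 0)$. With $m(x)=K(0,x,\mathbf 0)/K(x,0,\mathbf 0)$, we obtain
$$\left|\log\frac{m(x)K(x,y,w)}{m(y)K(y,x,w)}\right|\le6\omega.$$
The left side does not depend on the grid. Letting the mesh tend to zero proves (1), contrary to the hypothesis. □

### Proof of Proposition 1

**Step one: constants.** Let $B=\max|h'|+\max|G|$ and $M=B+1$. By uniform continuity, there are $\gamma,\delta>0$ such that, for all $i$ and $s\in[0,1]$:

- the left side of (3) is at least $3\gamma$ when $\psi_{-i}(s,\xi)$ is replaced with $\psi_{-i}(s-\delta,\xi)$;
- the left side of (4) is at most $-3\gamma$ when $\psi_{-i}(s,\xi)$ is replaced with $\psi_{-i}(s+\delta,\xi)$.

Necessarily $3\gamma\le B$. Let $\ell(z)=\frac\alpha2e^{-\alpha|z|}$, with $\alpha>0$ so small that
$$|\ell(z-\xi_i)-\ell(z)|\le\frac\gamma B\,\ell(z) \tag{12}$$
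for all $z$, all $i$, and all $\xi$ in the support of $Q$. Let $\chi$ be the standard Cauchy density. Take any $\eta\in(0,\gamma/M]$.

**Step two: signals.** The state is $-M$, $0$ or $M$, with probabilities $\eta/2$, $1-\eta$ and $\eta/2$. Note that $U\ge1$ everywhere in state $M$, and $U\le-1$ everywhere in state $-M$.

Given $\theta$, the following draws are made independently at each date. A flag $\varphi_t$ equals $0$ or $\operatorname{sgn}\theta$, each with probability $\frac12$. In particular, it is always 0 in state 0. Each agent then receives a label $e_{it}$ and a position $z_{it}$.

- If $\varphi_t=0$, draw $(e,\xi)$ from $Q$ and an independent $Z$ with density $\ell$. Set $e_{it}=e_i$ and $z_{it}=Z+\xi_i$.
- If $\varphi_t=1$, draw $J$ uniformly from $\{2,3\}$. Agent $J$, if there is such an agent, gets label 0 and a position with density $\ell$. All other agents get label 1 and positions with density $\chi$. Positions are independent given $J$.
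- If $\varphi_t=-1$, do the same with the labels exchanged.

Agent $i$'s signal at date $t$ is $(e_{it},z_{it},\varphi_{t-1})$, where $\varphi_0=0$. The flags determine $\theta$ almost surely, so every agent learns the state.

Let $O_t=\{\varphi_1=\dots=\varphi_{t-1}=0\}$. We claim that the unique equilibrium is
$$a_{it}=e_{it}\ \text{ on }O_t,\qquad a_{it}=\mathbf 1_{\{\theta>0\}}\ \text{ off }O_t. \tag{13}$$
Off $O_t$, the agents know the state and the stated action is dominant. It remains to consider $O_t$.

**Step three: a bound on marginal payoffs.** Fix $t$. Let $\mathcal P_t$ be generated by all draws before date $t$, and let $\mathcal G_{it}=\mathcal P_t\vee\sigma(e_{it},z_{it})$. For any strategies and any network, $\mathcal H_{it}\subset\mathcal G_{it}$.

On $O_t$, conditionally on $\mathcal P_t$, the states $M$ and $-M$ have the same deterministic probability $p\in(0,\eta/2]$. If we condition also on $\varphi_t=0$, the state has mean zero and is independent of the current labels and positions.

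Suppose that almost surely on $O_t$, each $a_{jt}$ is at least $\underline a_j\in[0,1]$, a given function of $(e_{jt},z_{jt})$. Consider an agent with $e_{it}=1$ and $z_{it}=z$. By Bayes' rule, $\mathbb E[U(x,a_{-it},\theta)\mid\mathcal G_{it}]$ is a ratio with a positive denominator. Its numerator is at least
$$(1-p)\,\mathbb E_Q\Big[\mathbf 1_{\{e_i=1\}}\ell(z-\xi_i)\big(h'(x)+G(x,\underline a_{-i})\big)\Big]-\frac{pM}2\ell(z)+\frac p4\chi(z), \tag{14}$$
where $\underline a_j$ is evaluated at $(e_j,z+\xi_j-\xi_i)$.

The first term comes from $\varphi_t=0$. The case $\varphi_t=-1$ has weight at most $p\ell(z)/4$, and there $U\ge-2M$. The case $\varphi_t=1$ has weight at least $p\chi(z)/4$, and there $U\ge1$.

We will take $x$ to be a function of $z$. If (14) is positive on a set of positions, then by iterated expectations the expected marginal payoff at $x$ given $\mathcal H_{it}$ is also positive there. By concavity, the agent's best reply is then at least $x$.

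**Step four: uniqueness.** Fix an equilibrium, and let $H(\sigma)$ be the statement
$$a_{jt}\ge e_{jt}\wedge\psi(z_{jt}-\sigma)\quad\text{for all }j,\text{ almost surely on }O_t.$$

First take $\underline a=0$ and $x=1$. By (12), the first term of (14) is at least $-2B\ell(z)$. Since $\chi(z)/\ell(z)\to\infty$ as $|z|\to\infty$, expression (14) is positive for all $z\ge\sigma_0$, for some $\sigma_0$ that depends on $t$. Agents with label 1 and such positions play 1, which proves $H(\sigma_0)$.

Now assume $H(\sigma)$. The bound in $H(\sigma-\delta)$ is trivial unless $e_{it}=1$ and $z=z_{it}>\sigma-\delta$. In that case, put
$$s=\min\{z-\sigma+\delta,\,1\},\qquad x=\psi(s)=\psi(z-\sigma+\delta).$$
The lower bounds supplied by $H(\sigma)$ satisfy $\underline a_{-i}\ge e_{-i}\wedge\psi_{-i}(s-\delta,\xi)$. By the choice of $\gamma$ and by (12), the expectation in (14) is at least $2\gamma\ell(z)$. Since $p\le\frac12$ and $pM\le\gamma/2$, expression (14) is at least $\frac34\gamma\ell(z)>0$. Hence $H(\sigma-\delta)$ holds.

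By induction, $H(\sigma_0-l\delta)$ holds for all $l$. So agents with label 1 play 1 almost surely on $O_t$.

For label 0, reverse the inequalities and use the bounds $a_{jt}\le e_{jt}\vee\psi(z_{jt}-\sigma)$. They hold for very negative $\sigma$ because of the left tail of $\chi$. The shifted form of (4) carries them from $\sigma$ to $\sigma+\delta$, using $s=\max\{z-\sigma-\delta,0\}$. Thus every equilibrium satisfies (13).

**Step five: existence.** The profile (13) satisfies $H(\sigma)$ for every $\sigma$. The calculation in step four, applied to $z\ge\sigma+1$, shows that an agent with label 1 has a positive expected marginal payoff at $x=1$. Symmetrically, an agent with label 0 has a negative one at $x=0$. So (13) is an equilibrium. Given $\theta=0$, its action profiles are the i.i.d. label profiles.

**Step six: conditionally i.i.d. signals.** Under the additional hypotheses, delete $\varphi_{t-1}$ from the signal. The remaining signals are conditionally i.i.d.

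Suppose that (13) holds at all dates before $t$. Then, almost surely, $O_t$ occurs exactly when no earlier action profile had agent 2 or agent 3 as its sole dissenter. If there was such a profile, the majority action in the first one reveals the sign of $\theta$. All agents observe these profiles. They therefore know whether $O_t$ occurred, and they know the state if it did not.

This is all the information about flags that was used above. Existence, uniqueness and (13) follow by induction on $t$. The observed actions determine $\theta$ almost surely, so the agents still learn it. □

### Proof of Theorem 2

Take $\psi,h,\rho^0,\rho^1$ from Lemma 1, with $\|h\|_{C^2}<\min\{\varepsilon,\min|\partial_1^2c|\}$. Then $\theta x+h(x)$ is admissible.

Draw a fair bit $b$, draw $\xi$ from $\rho^b$, and give every agent the label $b$. Independently, with probability $\beta$, reverse the label of agent 1. Let $Q_\beta$ be the resulting law.

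By (2), $Q_0$ satisfies (3) and (4). The left sides of these inequalities are continuous on $[0,1]$, and they change by $O(\beta)$ uniformly in $s$ when $Q_0$ is replaced with $Q_\beta$. So $Q_\beta$ is contagious for small $\beta>0$. When $n\ge3$, only agent 1 can be the sole holder of a label. Apply Proposition 1 with $\eta\le\varepsilon$. □

### Proof of Proposition 2

Let $\Lambda=\log g''$, and let $W$ be the sum of the entries of $w$. Then
$$K(x,y,w)=\frac1{n-1}\exp\Lambda\Big(x-\frac{y+W}{n-1}\Big).$$
A loss is quadratic or LINEX exactly when $\Lambda$ is affine. If $\Lambda$ has constant slope $v$, then (1) holds with $m(x)=\exp(-vnx/(n-1))$.

Conversely, (1) implies that
$$\Lambda\Big(x-\frac{y+W}{n-1}\Big)-\Lambda\Big(y-\frac{x+W}{n-1}\Big)$$
does not depend on $W\in[0,n-2]$. Differentiate with respect to $W$ and set $W=(n-2)y$. Writing $z=x-y$, we get $\Lambda'(z)=\Lambda'(-z/(n-1))$ for all $z\in[-1,1]$. Since $n\ge3$, iteration and continuity give $\Lambda'(z)=\Lambda'(0)$. □

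### Proof of Theorem 3

Since $\log g''$ is not affine, there is $k\ge3$ such that it is not affine on $[-q,q]$, where $q=(k-1)/k$. Consider the $k$-agent beauty contest with loss $g(qz)/q$. Its marginal coordination payoff is
$$-g'\Big(a_i-\frac1k\sum_{l=1}^ka_l\Big).$$
By Proposition 2, its coordination term is not reversible. Lemma 1 gives $\psi$, laws $\rho^0,\rho^1$ on $\mathbb R^k$, and $h$ with $\|h\|_{C^2}<\min\{\varepsilon,\min g''\}$. The inequalities (2) for this game hold with some uniform margin $\gamma_0>0$. The term $\theta x+h(x)$ is admissible for (5) for every $n$.

Divide the $n$ agents into $k$ groups whose sizes differ by at most one, and let $l(i)$ be the group of agent $i$. Draw a fair bit $b$, draw $\zeta$ from $\rho^b$, and set $\xi_i=\zeta_{l(i)}$. Independently, choose a uniformly random set $S$ of $\lceil\beta n\rceil$ agents. Give its members the label $1-b$ and everyone else the label $b$. This defines $Q$.

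When $b=1$ and $i\notin S$, the average of the entries of $e_{-i}\wedge\psi_{-i}(s,\xi)$ differs from
$$\frac1k\sum_{l=1}^k\psi(s+\zeta_l-\zeta_{l(i)})$$
by at most $\beta+O(k/n)$. Also, $Q(i\in S)\le\beta+1/n$. Since $g'$ is bounded and Lipschitz, the left side of (3) is at least
$$\gamma_0/2-C(\beta+k/n),$$
where $C$ depends only on $g$ and $h$. In the same way, the left side of (4) is at most the negative of this quantity.

Fix $\beta\in(0,\frac14)$ with $C\beta<\gamma_0/4$. For all large $n$, the law $Q$ is contagious and each label has at least two holders. Proposition 1 completes the proof. □

### Proof of Proposition 3

Let $\mathcal H_i=\bigvee_t\mathcal H_{it}$. For uniformly bounded random variables $Y_t$,
$$\limsup_t\mathbb E[Y_t\mid\mathcal H_{it}]\le\mathbb E[\limsup_tY_t\mid\mathcal H_i]\quad\text{almost surely}. \tag{15}$$
This form of Hunt's lemma follows by applying martingale convergence to $\sup_{t\ge N}Y_t$ and letting $N\to\infty$.

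Fix an equilibrium. Let $a_i^+=\limsup_ta_{it}$, $a_i^-=\liminf_ta_{it}$, and $D=\max_i\|a_i^+-a_i^-\|_\infty$. Suppose that $D>0$, and let agent $i$ attain the maximum. There are rationals $x<x'$, with $x'-x\le D$ arbitrarily close to $D$, such that the event
$$E=\{a_i^-<x<x'<a_i^+\}$$
has positive probability.

On $E$, the agent's expected marginal payoff is infinitely often nonnegative at $x'$, and infinitely often nonpositive at $x$. By (15) and the monotonicity of $U$ in the others' actions,
$$\mathbb E\big[U(x',a_{-i}^+,\theta)-U(x,a_{-i}^-,\theta)\mid\mathcal H_i\big]\ge0\quad\text{on }E.$$
By (5), however, the integrand is almost surely at most
$$-\mu(x'-x)+\big(D-(x'-x)\big)\max g''.$$
This is negative when $x'-x$ is close to $D$, a contradiction. So $a_t$ converges almost surely to a profile $a$.

If $i$ observes $j$, she could play $a_{j,t-1}$ at date $t$. This deviation is unprofitable, so bounded convergence gives
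$$\mathbb E\int_{a_i}^{a_j}U(x,a_{-i},\theta)\,dx\le0.$$
Summing around a cycle and applying Lemma 2 with $m=1$ shows that $a_i=a_j$ almost surely on every link. Strong connectivity completes the proof. □
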